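\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\eps{\varepsilon}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\clip}{clip}

\title{Neural Networks with Connected Decision Regions\\ Can Be Almost Optimally Robust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leaky ReLU network whose hidden layers are invertible and as wide as the input has connected decision regions, and it has been argued that this exposes it to adversarial manipulation. In this paper we ask how much robustness is actually lost. We prove that for every distribution on $\RR^d$, every number of classes and every radius, these networks reach the smallest Euclidean robust error of any classifier, at the same radius, up to $3e^{-(d-1)/256}$. If one gives up an arbitrarily small fixed fraction of the radius, every finite-precision classifier can be converted into such a network with polynomial overhead and exponentially small loss. The exponential order is optimal, while with one unit less in the first layer the loss can approach $1/2$. For $\ell_\infty$ perturbations the answer is different: the loss is exponentially small below one half of the radius, but can be of order $d^{-2}$ above two thirds of it.
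\end{abstract}

\section{Introduction}

It is still poorly understood which properties of an architecture decide whether a classifier can be made robust to small perturbations of its input. The usual advice, supported by experiments \citep{Madry} and by bounds on the number of parameters \citep{Bubeck}, is to use larger networks. Much less is known about the part of this size that has to be spent on width.

For approximation, the critical width is the input dimension $d$ \citep{Lu2017,Hanin}, and the obstacles at width $d$ are topological. \citet{Nguyen} proved that pyramidal leaky ReLU networks with weights of full rank have connected decision regions. Later work showed that networks of width $d$ with monotone activations cannot enclose a bounded region \citep{Johnson,Beise} or separate linked classes \citep{Olah,Ren}. Similar restrictions hold for neural ODEs and certain residual networks \citep{Dupont,Kuehn}. \citet{Nguyen} also drew a conclusion about robustness. If the true region of a class has several components, then the network has to join them by paths, and an adversary can exploit these paths. None of these results, however, determines what fraction of the data must be affected.

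The known positive results do not settle this either. Width $d$ suffices for classes that lie in disjoint topological balls \citep{Yang}, and for approximation in $L^p$ on compact sets \citep{Cai}. Width $\max\{d+2,10\}$ suffices to simulate wide networks efficiently on most inputs \citep{Vardi}. But robustness requires correct predictions on whole balls, and in high dimension a small error set can be close to almost all inputs \citep{Gilmer}. For finite datasets, optimal robustness needs width at least $d$ \citep{Yu} and is attained at width $d+6$ with explicit depth \citep{Egosi}. Constructions of smaller width start with a linear projection, and the radius they guarantee tends to zero as the number of points grows \citep{Egosi,Kim}. We know of no earlier bound at width $d$ that holds for all distributions.

In this paper we show that connectedness costs almost no robustness in high dimension. For every distribution and every Euclidean radius $r$, the networks $f$ of width $d$ covered by the theorem of \citet{Nguyen} satisfy
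\[
 \inf_f R_r(f)\;\le\; R_r^*+3e^{-(d-1)/256},
\]
where $R_r$ is the robust error and $R_r^*$ is its infimum over all classifiers (Theorem~\ref{thm:main}). The classes may overlap, may have any number of components, and may be linked in any way. For $d=3072$, the dimension of CIFAR-10, the last term is below $2\cdot10^{-5}$. Polynomial depth is enough to compete with any given classifier at a slightly smaller radius (Theorem~\ref{thm:eff}). The worst-case loss for two classes is $1/2$ at width $d-1$, $e^{-\Theta(d)}$ at width $d$ and $0$ at width $d+1$. If only a fraction $\rho$ of the radius has to be defended, the loss is $\Theta(\rho)^{\lfloor d/2\rfloor}$ in every $\ell_p$ norm (Theorem~\ref{thm:rate}). At the full radius the norm matters, since the exponential bound is false for $\ell_\infty$ (Theorem~\ref{thm:inf}).

The idea is that, after a random translation, almost all the mass of any distribution lies close to one periodic hypersurface which is nearly flat at scale $r$. The direction normal to this hypersurface can then do the work of the missing hidden unit. Averaging over translates of a periodic structure is a classical device \citep{Federer}. The other tools that we borrow are credited where they appear.

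\section{Feedforward Networks and Robust Error}

Let $d\ge2$ be the input dimension and $m\ge 2$ the number of classes. A network of depth $L$ with widths $n_0=d,n_1,\dots,n_L=m$ computes
\[
 f_0(x)=x,\qquad f_k=\sigma(W_k^Tf_{k-1}+b_k)\quad(1\le k<L),\qquad f=W_L^Tf_{L-1}+b_L .
\]
Its width is the largest of $n_1,\dots,n_{L-1}$. As building blocks we also use networks with other output dimensions. Unless stated otherwise, $\sigma(t)=\max\{t,\alpha t\}$ with a fixed $0<\alpha<1$. The decision region $C_j$ consists of the inputs at which output $j$ is strictly larger than all other outputs.

\begin{definition}[Narrow network]
A leaky ReLU network is narrow if $n_1=\dots=n_{L-1}=d$ and $W_1,\dots,W_{L-1}$ are invertible.
\end{definition}

All decision regions of a narrow network are connected \citep[Theorem 3.10]{Nguyen}. A classifier is a Borel map $c:\RR^d\to\{0,1,\dots,m\}$, where $0$ stands for a tie. We write $|\cdot|$ for the Euclidean norm and $B(X,r)$ for the closed $r$-neighborhood of a point or set $X$.

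\begin{definition}[Robust error]
For a Borel probability measure $P$ on $\RR^d\times\{1,\dots,m\}$ and $r>0$, let
\[
 R_r(c)=P\{(x,y): c(z)\ne y\text{ for some }z\in B(x,r)\},\qquad R_r^*=\inf_c R_r(c).
\]
\end{definition}

The set in this definition is analytic, hence measurable for the completion of $P$. By inner regularity, for every $\delta>0$ there are compact sets $K_1,\dots,K_m$ with
\begin{equation}\label{eq:K}
 P\{x\in K_y\}\ge 1-R_r^*-\delta,\qquad \operatorname{dist}(K_j,K_k)>2r\quad(j\ne k).
\end{equation}
Indeed, take a nearly optimal $c$ and compact subsets of $\{x: c=j\text{ on }B(x,r)\}$.

Two observations will be used repeatedly. First, we may rescale and translate the inputs, as the first layer absorbs this. Second, on a compact set of inputs a layer can pass on any of its coordinates unchanged: one adds a large bias before $\sigma$ and subtracts it afterwards.

We write $x=(x_1,x')\in\RR\times\RR^n$ and $X'=\{x':x\in X\}$. Thus $n=d-1$, except in the proof of Theorem~\ref{thm:eff}, where the same notation is applied to blocks of coordinates.

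\section{Robustness of Connected Decision Regions}

This section contains two results. Theorem~\ref{thm:main} keeps the radius exactly and places no bound on the depth. Theorem~\ref{thm:eff} gives up a small fraction of the radius and has polynomial depth.

\subsection{Technical preparations}

The propositions of this subsection are proved in the appendix. We begin with what narrow networks are known to do.

\begin{definition}[Deformation]
A map $H:\RR^d\to\RR^d$ is a deformation if $H=H_1$ for a smooth family of diffeomorphisms $(H_t)_{t\in[0,1]}$ of $\RR^d$ with $H_0=\mathrm{id}$.
\end{definition}

Compositions of deformations are again deformations.

\begin{proposition}[\citealp{Duan}]\label{prop:duan}
On every compact set, a deformation is a uniform limit of networks of width $d$.
\end{proposition}

Hence it is enough to deform the classes until one coordinate is no longer needed to tell them apart.

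\begin{proposition}\label{prop:read}
Let $X_1,\dots,X_m\subset\RR^d$ be compact. A narrow network with $X_j\subseteq C_j$ for all $j$ exists in each of the following cases.
\begin{itemize}
\item[(a)] Some scalar network $F$ of width $d$ satisfies $|F-j|<1/2$ on $X_j$ for all $j$. The narrow network can then be chosen with the depth of $F$.
\item[(b)] For some deformation $H$ the sets $H(X_j)'$ are pairwise disjoint.
\end{itemize}
\end{proposition}

Our deformations come from a single periodic function. For $u\in\RR^n$ let
\[
 \Psi(u)=\sum_{i=1}^n\cos u_i,\qquad Q(u)=|\nabla\Psi(u)|^2=\sum_{i=1}^n\sin^2u_i ,
\]
and let $\phi_t$ be the flow of $\dot u=\nabla\Psi(u)$. The Hessians of $\Psi$ and $Q$ have operator norm at most $1$ and $2$, respectively.

\begin{definition}[Typical point]
A point $u\in\RR^n$ is $\tau$-typical if $|\Psi(u)|\le\tau n$ and $Q(u)\ge(1-\tau)n/2$. A point $x\in\RR^{n+1}$ is $\tau$-typical if $x'$ is.
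\end{definition}

\begin{proposition}\label{prop:typ}
Let $\theta$ be uniform on $[0,2\pi]^n$ and $\tau>0$. For every $u\in\RR^n$, the point $u+\theta$ fails to be $\tau$-typical with probability at most $3e^{-\tau^2n}$.
\end{proposition}

By Fubini's theorem, every distribution has a translate that gives mass at most $3e^{-\tau^2n}$ to the points that are not typical. The next lemma frees the first coordinate by recording it as a flow time.

\begin{lemma}\label{lem:orbit}
Let $X_1,\dots,X_m\subset\RR^d$ be compact. Suppose there is $t_0$ such that for all $j\ne k$, $x\in X_j$, $z\in X_k$ and $t\in\RR$,
\begin{equation}\label{eq:orbit}
 z'=\phi_t(x')\quad\Longrightarrow\quad |t|\le t_0\ \text{ and }\ x_1\ne z_1 .
\end{equation}
Then for large $\Lambda$ the map $G(x)=(x_1,\phi_{\Lambda x_1}(x'))$ is a deformation for which the sets $G(X_j)'$ are pairwise disjoint.
\end{lemma}
\begin{proof}
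Replacing $\Lambda$ by $t\Lambda$ shows that $G$ is a deformation. The triples $(x,z,t)$ that satisfy the left side of \eqref{eq:orbit} form a compact set, so $|x_1-z_1|\ge\delta>0$ on this set. If $G(x)'=G(z)'$, then $z'=\phi_{\Lambda(x_1-z_1)}(x')$ and hence $\Lambda\delta\le t_0$. This is impossible for large $\Lambda$.
\end{proof}

Balls of different classes can almost touch, so they need not satisfy \eqref{eq:orbit}. We therefore shrink them first. For a finite set $A\subset\RR^d$ let $M_s(A)$ be the compact set of all means $x=\sum_ap_aa$ of probability vectors $p$ on $A$ whose variance $\sum_ap_a|a-x|^2$ is at most $s^2$. The following lemma is a smooth analogue of the retraction of a union of balls onto its dual complex \citep{Edelsbrunner}. It uses the mean shift map of \citet{Fukunaga}.

\begin{lemma}\label{lem:shrink}
Let $A_1,\dots,A_m\subset\RR^d$ be finite sets at mutual distance at least $2s$, and let $0<r_1<s$ and $\zeta>0$. Then some deformation maps $B(A_j,r_1)$ into $B(M_s(A_j),\zeta)$ for every $j$.
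\end{lemma}
\begin{proof}
We may assume that $A=\bigcup_jA_j$ is not empty. Let $p_a(x)$, $a\in A$, be the probability vector proportional to $e^{-\beta|x-a|^2}$, and let $\mu(x)=\sum_ap_a(x)a$. This is the gradient of the convex function $\frac1{2\beta}\log\sum_ae^{\beta(2\inner{x,a}-|a|^2)}$. For $0\le t<1$ the map $H_t(x)=(1-t)x+t\mu(x)$ is thus the gradient of a smooth strongly convex function. So these maps are diffeomorphisms, and each is a deformation.

Let $x\in B(A_j,r_1)$. The points $a$ with $|x-a|>s$ have total weight at most $|A|e^{-\beta(s^2-r_1^2)}$. All other points of $A$ belong to $A_j$, because $2s-r_1>s$. Conditioned on them, $p(x)$ is supported in $B(x,s)$, so its variance is at most $s^2$ and its mean lies in $M_s(A_j)$. It remains to take $\beta$ large and $t$ close to $1$.
\end{proof}

We now come to the key lemma. Passing to means opens a gap of order $s$ between the classes, while it changes $\Psi$ only by a term of order $s^2$.

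\begin{lemma}\label{lem:key}
Let $s=\sqrt n/4$ and let $A_1,\dots,A_m\subset\RR^d$ be finite sets of $\frac1{16}$-typical points at mutual distance at least $2s$. Then the sets $X_j=M_s(A_j)$ satisfy \eqref{eq:orbit} with $t_0=1$.
\end{lemma}
\begin{proof}
Let $x=\sum p_aa\in X_j$ and $z=\sum q_bb\in X_k$ with $j\neq k$, where $p$ and $q$ have variance at most $s^2$. Then
\[
 4s^2\le\sum_{a,b}p_aq_b|a-b|^2=|x-z|^2+\sum_ap_a|a-x|^2+\sum_bq_b|b-z|^2 ,
\]
and therefore
\begin{equation}\label{eq:gap}
 |x-z|^2\ge2s^2=n/8 .
\end{equation}
Expand $\Psi(a')$ and $Q(a')$ around $x'$ and average with the weights $p_a$. The linear terms cancel, which gives
\[
 |\Psi(x')|\le\frac n{16}+\frac{s^2}2=\frac{3n}{32},\qquad
 Q(x')\ge\frac{15n}{32}-s^2=\frac{13n}{32}>(0.63)^2n .
\]
The same bounds hold at $z'$.

Suppose that $z'=\phi_t(x')$, and consider the piece of orbit between these points. Along it $\Psi$ is monotone and changes by $|\nabla\Psi|$ per unit length. As $|\nabla\Psi|$ is $1$-Lipschitz, it is at least $0.63\sqrt n-\ell$ at arc length $\ell$ from either end. If the piece had length at least $0.35\sqrt n$, we would get the contradiction
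\[
 0.1875\,n\ge|\Psi(x')-\Psi(z')|\ge2\int_0^{0.175\sqrt n}(0.63\sqrt n-\ell)\,d\ell>0.189\,n .
\]
So its length is less than $0.35\sqrt n$. The speed $|\nabla\Psi|$ along it then exceeds $0.45\sqrt n$, which gives $|t|\le1$. Moreover $|x'-z'|^2<0.1225\,n<n/8$, so \eqref{eq:gap} forces $x_1\ne z_1$.
\end{proof}

The remaining statements prepare the bound on the depth. There we record a number $\lambda$ as a value of $\Psi$ instead of a flow time. Moving a point to the level set $\Psi=\lambda$ hardly increases its distance from any nearby typical point.

\begin{lemma}\label{lem:proj}
Let $0<\kappa\le1/100$, $r=\kappa\sqrt n$ and $|\lambda|\le r^2$, and let $a\in\RR^n$ be $\kappa^2$-typical. Let $u(t)$ solve $\dot u=-\frac1n(\Psi(u)-\lambda)\nabla\Psi(u)$ with $|u(0)-a|\le r$. Then for all $t\ge0$,
\[
 |u(t)-a|^2\le|u(0)-a|^2+64\kappa r^2,\qquad|\Psi(u(t))-\lambda|\le2r\sqrt n\,e^{-t/4}.
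\]
\end{lemma}
\begin{proof}
Put $\Delta=\Psi(u)-\lambda$. Since $|\Psi(a)|\le r^2$, we have $|\Delta(0)|\le r\sqrt n+2r^2\le2r\sqrt n$. As long as $|u-a|\le2r$,
\[
 |\nabla\Psi(u)|\ge\sqrt{(1-\kappa^2)n/2}-2r\ge\sqrt n/2 ,
\]
so $\dot\Delta=-Q(u)\Delta/n$ gives the second claim. During the same time, Taylor's formula gives $\inner{\nabla\Psi(u),u-a}=\Delta+\xi$ with $|\xi|\le|\lambda|+|\Psi(a)|+\frac12|u-a|^2\le4r^2$. Hence
\[
 \frac d{dt}|u-a|^2=-\frac2n\Delta(\Delta+\xi)\le\frac{8r^2}n|\Delta|\le16\kappa r^2e^{-t/4}.
\]
Integration gives the first claim. As $1+64\kappa<4$, the distance $|u-a|$ never reaches $2r$.
\end{proof}

We also need the splitting argument of \citet{Duan} with a count of the layers.

\begin{proposition}\label{prop:flow}
Let $V(x)=\sum_{i=1}^Jv_i\cos(\inner{w_i,x}+b_i)$ be a $4$-Lipschitz vector field on $\RR^d$ with $0<|v_i|\le1$ and $0<|w_i|\le2$, and let $R,T\ge1$. The time-$T$ map of $V$ can be approximated within $\delta$ on $B(0,R)$ by a network of width $d$ whose depth is polynomial in $J$, $R$, $e^T$ and $1/\delta$. The polynomial depends only on $\alpha$.
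\end{proposition}

Finally, a few free units can run any circuit. We store bits as in \citet{Siegelmann} and repair rounding errors by a vote over shifted inputs, a variant of a device of \citet{Lu2021}. The size of a circuit is its number of input and NAND gates.

\begin{proposition}\label{prop:circ}
Let $\gamma>0$, and let the binary digits of $g:\RR^k\to\{0,\dots,m\}$ be computed by a circuit of size $S$ whose inputs are tests $u_i\ge l\gamma$ with $l\in\ZZ$. For every compact $U\subset\RR^k$ there is a scalar network of width $k+7$ and depth $O(kS^3)$ that outputs $g(u)$ whenever $u\in U$ and $g$ is constant on $u+[0,\gamma]^k$.
\end{proposition}

\subsection{Main results}

Our first theorem makes no assumption on the distribution.

\begin{theorem}\label{thm:main}
For every distribution $P$ on $\RR^d\times\{1,\dots,m\}$ and every $r>0$,
\[
 \inf_{f\ \mathrm{narrow}}R_r(f)\le R_r^*+3e^{-(d-1)/256}.
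\]
\end{theorem}
\begin{proof}
Fix $\delta>0$ and take compact sets as in \eqref{eq:K}. Their mutual distance is at least $2s$ for some $s>r$. Rescale the inputs, together with $r$ and $s$, so that $s=\sqrt n/4$. By Proposition~\ref{prop:typ} we can translate them so that the points that are not $\frac1{16}$-typical have mass at most $3e^{-n/256}$. Remove these points from the sets $K_j$, which remain compact.

Choose $r<r_1<s$ and finite sets $A_j\subseteq K_j$ with $K_j\subseteq B(A_j,r_1-r)$. By Lemmas~\ref{lem:key} and~\ref{lem:orbit} there is a deformation $G$ such that the sets $G(M_s(A_j))'$ are pairwise disjoint. By compactness this remains true for the $\zeta$-neighborhoods of the sets $M_s(A_j)$, for some $\zeta>0$. Let $H$ be the deformation of Lemma~\ref{lem:shrink}. Since $B(K_j,r)\subseteq B(A_j,r_1)$, the sets $(G\circ H)(B(K_j,r))'$ are pairwise disjoint.

Proposition~\ref{prop:read}(b) now gives a narrow network $f$ with $B(K_j,r)\subseteq C_j$ for all $j$. Thus $R_r(f)\le R_r^*+\delta+3e^{-n/256}$, and $\delta$ was arbitrary.
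\end{proof}

The decision regions obtained here are more than connected. By the proof of Proposition~\ref{prop:read}, one homeomorphism of $\RR^d$ maps them onto the slabs and half-spaces cut out by $m-1$ parallel hyperplanes.

An optimal classifier can be arbitrarily complicated, so a bound on the depth has to refer to the classifier one competes with. We say that a classifier has \emph{size} $S$ if it converts each coordinate to a fixed-point binary number, by clipping and rounding down, and then computes the digits of the label by a circuit of size $S$. A network of any width evaluated in finite precision is an example, with $S$ polynomial in its number of weights and its word length.

\begin{theorem}\label{thm:eff}
There is a constant $C$, depending only on $\alpha$, with the following property. Let $P$ be a distribution on $[0,1]^d\times\{1,\dots,m\}$, let $c$ be a classifier of size $S$, and let $r>0$ and $0<\eps\le1$. Put $N=S+d+r+1/r+1/\eps$. Then there is a narrow network $f$ of depth at most $N^C$ with
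\[
 R_r(f)\le R_{(1+\eps)r}(c)+Ce^{-\eps^4d/C}.
\]
\end{theorem}
\begin{proof}
We may assume $d\ge28$, as the claim is otherwise trivial for large $C$. Put $n=\lfloor d/7\rfloor-1\ge d/14$ and select seven disjoint blocks of $n+1$ coordinates. Let $\kappa=\eps/448$ and rescale so that $r=\kappa\sqrt n$. By Proposition~\ref{prop:typ}, after a translation by a vector in $[0,2\pi]^d$, a data point is $\kappa^2$-typical in all seven blocks except with probability at most $21e^{-\kappa^4n}$.

Let $a$ be such a point of the transformed cube, and suppose that $c=j\ge1$ on $B(a,(1+\eps)r)$. We construct a scalar network, independent of $a$, that outputs $j$ at every $x\in B(a,r)$. All such $x$ have norm at most $N^{O(1)}$.

\emph{Freeing seven units.} In each block $(x_1,x')$ run the flow
\[
 \dot x_1=0,\qquad\dot x'=-\tfrac1n\big(\Psi(x')-\sin(\eta x_1)\big)\nabla\Psi(x')
\]
for time $T$, and keep the coordinates outside the blocks fixed. Here $0<\eta\le1$ is so small that $|\eta x_1|\le r^2$. Lemma~\ref{lem:proj}, summed over the blocks, gives $|x(T)-a|^2\le(1+\eps)r^2$, and so $|x(T)-a|\le(1+\eps/2)r$. In each block it also gives
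\[
 |\Psi(x'(T))/\eta-x_1|\le2r\sqrt n\,e^{-T/4}/\eta+\eta^2|x_1|^3/6 .
\]
Let $u^*\in\RR^{d-7}$ be $x(T)$ without the first coordinate of each block. Let $D:\RR^{d-7}\to\RR^d$ be the map that fills in each missing coordinate with the value of $\Psi/\eta$ on the rest of its block. Choosing first $\eta=N^{-O(1)}$ and then $T=O(\log N)$, we obtain $|D(u^*)-x(T)|\le\eps r/8$. The map $D$ is $N^{O(1)}$-Lipschitz, so for some $\gamma=N^{-O(1)}$,
\begin{equation}\label{eq:dec}
 \|u-u^*\|_\infty\le2\gamma\quad\Longrightarrow\quad|D(u)-a|\le(1+3\eps/4)r .
\end{equation}
The Jacobian of the vector field has norm at most $2(n+1)/n\le4$. By the product formulas for sine and cosine, the field has the form required in Proposition~\ref{prop:flow} with $J=O(d^2)$. Hence a network $E:\RR^d\to\RR^{d-7}$ of width $d$ and depth $N^{O(1)}$ satisfies $\|E(x)-u^*\|_\infty\le\gamma$.

\emph{Running the classifier.} On a cube of side $N^{O(1)}$ that contains all relevant points, define $g(u)$ as follows. Round $u$ down to a point $\tilde u\in\gamma\ZZ^{d-7}$, compute a point within distance $\eps r/4$ of $D(\tilde u)$, and apply $c$ to it. In the original coordinates, each entry of $D(\tilde u)$ is a sum of at most $d$ functions of single entries of $\tilde u$, and these functions can be tabulated with $O(\log N)$ bits. So $g$ has a circuit of size $N^{O(1)}$ of the kind used in Proposition~\ref{prop:circ}. By \eqref{eq:dec} we have $g=j$ on $E(x)+[0,\gamma]^{d-7}$.

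Composing $E$ with the network of Proposition~\ref{prop:circ} gives the required scalar network, of width $d$ and depth $N^{O(1)}$. We finish by applying Proposition~\ref{prop:read}(a) to the closures of the unions of the balls $B(a,r)$ of each class.
\end{proof}

The network in Theorem~\ref{thm:eff} depends on $P$ only through the translation, which can be drawn at random. Its constant $C$ is large, so this theorem, unlike Theorem~\ref{thm:main}, should be read as an asymptotic statement.

\section{Examples and Discussion}

We now show that the width cannot be reduced, that the exponential order cannot be improved, and that the norm matters. We then turn to ReLU and to adversarial paths.

\subsection{Why does the first layer need $d$ units?}

Let two equally likely classes be uniform on concentric spheres of radii $R$ and $R+3r$, so that $R_r^*=0$. A network with $n_1<d$ is constant along some direction $v$, whatever its activation function and its later layers. The projections of the two classes onto $v^\perp\cong\RR^{d-1}$ have densities that do not depend on $v$ and differ by a dilation with factor $1+3r/R$. Dilations are continuous in $L^1$, so the total variation distance between them tends to zero as $R\to\infty$. Hence the smallest error of such networks tends to $1/2$, even without an adversary.

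At width $d+1$ nothing is lost. This follows from Proposition~\ref{prop:read}(b) in $\RR^{d+1}$, applied to the sets $\{0\}\times B(K_j,r)$ with $K_j$ as in \eqref{eq:K}.

\subsection{The exponential order is tight: linked classes}

In this subsection and the next, balls and robust errors refer to the $\ell_p$ norm, for which \eqref{eq:K} holds as well. For $0<\rho\le1$ define the worst-case loss
\[
 \Pi_p(\rho)=\sup_{m,P,r}\Big(\inf_{f\ \mathrm{narrow}}R_{\rho r}(f)-R_r^*\Big).
\]
The lower bounds rest on a known obstruction \citep{Olah,Ren}, whose proof we recall in the appendix.

\begin{proposition}\label{prop:link}
Let $\Sigma=\{(u,0):\|u\|=1\}\subset\RR^k\times\RR^{d-k}$ for some norm on $\RR^k$, and let $(e,0)\in\Sigma$. Let $\Omega$ be a convex body of dimension $d-k+1$ in $\{(\lambda e,w):\lambda\ge0,\ w\in\RR^{d-k}\}$ that has $(e,0)$ in its relative interior. Then no network of width at most $d$ with continuous nondecreasing activation functions has $\Sigma\subseteq C_1$ and $\partial\Omega\subseteq C_2$, where $\partial\Omega$ is the relative boundary.
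\end{proposition}

\begin{theorem}\label{thm:rate}
Let $q=\lfloor d/2\rfloor$. For all $1\le p\le\infty$ and $0<\rho\le1$,
\[
 \tfrac14(\rho/14)^q\le\Pi_p(\rho)\le2(33\rho)^q .
\]
Together with Theorem~\ref{thm:main} this gives $\Pi_2(1)=e^{-\Theta(d)}$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} In $\RR^{q+1}\times\RR^{d-q-1}$ consider the spheres
\[
 \{(u,0):\|u\|_p=3\},\qquad\{((3+t)e_1,w):\|(t,w)\|_p=3\}.
\]
Both have dimension at most $q$. They are at distance at least $3$, because $\|(3+t)e_1-u\|_p\ge|t|$. On each sphere take a maximal set of points with mutual distances greater than $\rho$. The balls of radius $\rho$ around these points cover the sphere, and those of radius $\rho/2$ are disjoint. Comparing volumes in the affine hull of a sphere of dimension $l$, we find at most
\[
 (6/\rho+1)^{l+1}-(6/\rho-1)^{l+1}\le2(l+1)(7/\rho)^l\le2(14/\rho)^q
\]
points on it. Let $P$ be uniform on all these points, labelled by their sphere. Then $R_1^*=0$. By Proposition~\ref{prop:link}, every narrow network fails to be robust with radius $\rho$ at one point at least.

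\emph{Upper bound.} We may assume $\rho<1/2$. Put $\beta=\rho/(2-2\rho)\le\rho$. Take $K_j$ as in \eqref{eq:K} and rescale so that $2(1-\rho)r=\pi d^{1/p}$, that is, $\rho r=\pi\beta d^{1/p}$. Call $a$ \emph{bad} if for some $x\in B(a,\rho r)$ at least $q$ coordinates of $x'$ lie in $2\pi\ZZ$, or at least $q$ lie in $\pi+2\pi\ZZ$.

Translate by a uniform vector in $[0,2\pi]^d$. The distances of the coordinates of $a'$ from $2\pi\ZZ$, divided by $\pi$, are then independent uniform variables $U_i\in[0,1]$. By H\"older's inequality, the first alternative requires that some $q$ of them have sum at most $\beta d$. As $n\le2q$ and $d\le3q$, this has probability at most
\[
 \binom nq\frac{(\beta d)^q}{q!}\le(12e\beta)^q\le(33\rho)^q .
\]
The same holds for the second alternative. So, after a suitable translation and at a cost of at most $2(33\rho)^q+\delta$ in mass, we may replace the sets $K_j$ by compact subsets without bad points.

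We check \eqref{eq:orbit} for $X_j=B(K_j,\rho r)$. Points $x,z$ of different sets satisfy $\|x-z\|_\infty\ge d^{-1/p}\|x-z\|_p>\pi$. The flow acts on each coordinate by $\dot u=-\sin u$ and fixes $\pi\ZZ$. Thus $z'=\phi_t(x')$ implies $\|x'-z'\|_\infty\le\pi$, and so $x_1\ne z_1$.

Suppose that such times $t$ were unbounded. Exchanging $x$ and $z$ if necessary, we find a sequence with $t\to+\infty$ along which the two points converge, say to $\bar x$ and $\bar z$. Off $\pi+2\pi\ZZ$ the flow converges locally uniformly to $2\pi\ZZ$. So every $i\ge2$ has $\bar x_i\in\pi+2\pi\ZZ$ or $\bar z_i\in2\pi\ZZ$. One of these holds for at least $\lceil n/2\rceil=q$ indices, which produces a bad point. Hence \eqref{eq:orbit} holds, and Lemma~\ref{lem:orbit} and Proposition~\ref{prop:read}(b) complete the proof.
\end{proof}

\subsection{Is the Euclidean norm essential?}

For $\ell_\infty$, part of the radius has to be given up before the loss becomes exponentially small.

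\begin{theorem}\label{thm:inf}
If $\rho<1/2$, then $\Pi_\infty(\rho)\le2e^{-(1-2\rho)^2(d-1)/2}$. If $\rho>2/3$, then $\Pi_\infty(\rho)\ge1/(d^2-d+15)$.
\end{theorem}
\begin{proof}
For $p=\infty$, the first alternative in the previous proof requires $U_i\le\beta$ for at least $n/2$ indices. By Hoeffding's inequality this has probability at most $e^{-(1-2\beta)^2n/2}$. Since $\beta\le\rho<1/2$, the first claim follows as before.

For the second claim, let class $1$ consist of the $d(d-1)$ points $2(e_i-e_j)$ with $i\ne j$. Let class $2$ consist of the $15$ points with odd integer coordinates on the boundary of the triangle
\[
 \Omega=\{(s,t,\dots,t):-5\le t\le s\le5\}.
\]
Each point of class $2$ either has a coordinate $\pm5$ or equals $(t,\dots,t)$ with $|t|\ge1$. So the classes are at $\ell_\infty$ distance at least $3$, and the uniform distribution on these points has $R_r^*=0$ for all $r<3/2$. The cubes of radius $1$ around class $2$ cover $\partial\Omega$, and those around class $1$ cover
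\[
 \Sigma=\{x:\max\nolimits_ix_i=1,\ \min\nolimits_ix_i=-1\}.
\]
Consider the homeomorphism
\[
 x\mapsto\big(x_1-x_d,\dots,x_{d-1}-x_d,\tfrac12(\max\nolimits_ix_i+\min\nolimits_ix_i)\big).
\]
It maps $\Sigma$ onto the unit sphere of a norm on $\RR^{d-1}\times\{0\}$, and this sphere contains $(2e_1,0)$. It maps $\Omega$ linearly onto the triangle with vertices $(0,\pm5)$ and $(10e_1,0)$. This is the configuration of Proposition~\ref{prop:link}, whose proof uses only the linking number and so applies to $\Sigma$ and $\partial\Omega$ themselves. Hence every narrow network fails at radius $1$ on at least one of the $d^2-d+15$ points. Take $r=1/\rho$.
\end{proof}

\subsection{What remains true for ReLU?}

ReLU networks of width $d$ can have disconnected decision regions \citep{Nguyen}, but Proposition~\ref{prop:link} applies to them, and so do all our lower bounds. For the upper bounds we cannot use Proposition~\ref{prop:duan}. The particular map of Lemma~\ref{lem:orbit} can, however, be built directly, as we show in the appendix.

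\begin{proposition}\label{prop:relu}
Theorems~\ref{thm:rate} and~\ref{thm:inf} give the same bounds on $\Pi_p(\rho)$ when narrow networks are replaced by ReLU networks of width $d$, apart from the remark on $\Pi_2(1)$. In the Euclidean norm these networks satisfy, for all $P$, $r>0$ and $0<\eps\le1$,
\[
 \inf_fR_r(f)\le R^*_{(1+\eps)r}+3e^{-(\eps/100)^4(d-1)} .
\]
\end{proposition}

\subsection{Relation to adversarial paths and memorization}

The paths of \citet{Nguyen} between the true components of a class exist in every narrow network. They contribute to the robust error only where they pass within distance $r$ of data from another class. Theorem~\ref{thm:main} shows that all of them can be routed away from almost all the data at once. So if a trained narrow network in high dimension is far from the optimal Euclidean robust error, the topology of its decision regions is not what forces this. The same holds for neural ODEs with general smooth time-dependent vector fields and a linear output layer, since the feature map in our proof is a deformation.

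For finite datasets the two norms are exponentially far apart. Take fewer than $\frac13e^{(d-1)/256}$ points such that differently labelled ones are at Euclidean distance greater than $2r$. By Theorem~\ref{thm:main}, applied to the uniform distribution, a narrow network is robust with radius $r$ at every one of them. In $\ell_\infty$, where \citet{Yu} showed width $d$ to be necessary, width $d$ already fails for $d^2-d+15$ points.

\section{Conclusion}

Networks of width $d$ have connected decision regions, yet they lose only an exponentially small amount of Euclidean robust accuracy on any distribution. Our results concern what these networks can represent. The constructions may use large weights, and we do not claim that training finds them. It remains open whether Theorem~\ref{thm:main} holds for ReLU at exactly the same radius, where between $1/2$ and $2/3$ the $\ell_\infty$ loss stops being exponentially small, and whether $\Pi_\infty(1)$ tends to zero as $d$ grows.

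\appendix
\section{Proofs of the Propositions}

\paragraph{Proof of Proposition \ref{prop:duan}}
The main theorem of \citet{Duan} concerns vector fields on $\RR^d$ that are bounded, Lipschitz in space and piecewise smooth in time. It states that their flow maps are uniform limits, on compact domains, of leaky ReLU networks of width $d$. The smooth field $(\partial_tH_t)\circ H_t^{-1}$ has flow $H_t$. Multiply it by a smooth compactly supported function that equals $1$ on all trajectories starting in a given ball, and apply that theorem. \qed

\paragraph{Proof of Proposition \ref{prop:read}}
(a) Pad all hidden layers to width $d$. The inequalities are strict and the sets are compact, so they survive a small change of the weights that makes the hidden weight matrices invertible and the output weights nonzero. Take as outputs $jF-j^2/2=\frac12(F^2-(F-j)^2)$ for $1\le j\le m$. The largest one belongs to the $j$ closest to $F$.

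(b) Take a smooth $g:\RR^n\to\RR$ with $g=j$ on $H(X_j)'$. For $\delta>0$ the map $z\mapsto(\delta z_1+g(z'),z')$ is a deformation, by linear interpolation with the identity. For small $\delta$, the first coordinate of its composition with $H$ is within $1/4$ of $j$ on $X_j$. Apply Proposition~\ref{prop:duan} and part (a). \qed

\paragraph{Proof of Proposition \ref{prop:typ}}
For a uniform angle $\omega$ we have $\mathbb{E}\,e^{\lambda\cos\omega}=\sum_k(\lambda^2/4)^k/(k!)^2\le e^{\lambda^2/4}$. Markov's inequality with $\lambda=2\tau$ shows that a sum of $n$ independent copies of $\cos\omega$ exceeds $\tau n$ with probability at most $e^{-\tau^2n}$. Each of $\Psi$, $-\Psi$ and $n-2Q=\sum_i\cos2u_i$, evaluated at $u+\theta$, is such a sum. \qed

\paragraph{Proof of Proposition \ref{prop:flow}}
Split each term in two by writing $v$ as the sum of the vectors $v/2\pm|v|w/|w|$. Afterwards every term has $|v|\le3/2$ and $|\inner{w,\hat v}|\ge|w|/3$, where $\hat v=v/|v|$.

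Consider one step $x\mapsto x+hv\cos(\inner{w,x}+b)$. Write $x=x_\perp+t\hat v$ with $\inner{w,x_\perp}=0$, so that $|t|\le3|x|$. The step keeps $x_\perp$ and replaces $t$ by $\psi(t)=t+h|v|\cos(\inner{w,\hat v}t+b)$. If $3h\le1-\sqrt\alpha$, then $\sqrt\alpha\le\psi'\le1/\sqrt\alpha$. On each cell of a grid of mesh $h^2$, replace $\psi$ by the function with the same end values that has first slope $\sqrt\alpha$ and then slope $1/\sqrt\alpha$. The error is $O(h^2)$.

This function needs one layer per kink. Indeed, for increasing $g$ the functions
\[
 g(t_0)+\sigma(g-g(t_0))/\alpha,\qquad g(t_0)-\sigma(g(t_0)-g)
\]
agree with $g$ to the left of $t_0$, and to the right they multiply its slope by $1/\alpha$ and by $\alpha$, respectively. The other $d-1$ units carry $x_\perp$.

One pass through all terms maps $x$ to $x+hV(x)+O(J^2h^2)$. So does the exact time-$h$ map, which is $e^{4h}$-Lipschitz. Choose $h$ so that $T/h$ is an integer. After $T/h$ passes the error is $O(Te^{4T}J^2h)$. All iterates have norm $R+O(JT)$, so the depth is $O(JT(R+JT)/h^3)$. A polynomially small $h$ proves the claim. \qed

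\paragraph{Proof of Proposition \ref{prop:circ}}
We keep $u$ in $k$ units and use six registers $z,w,\beta,\xi,v,o$ and one scratch unit. Affine assignments need no layer. Since $\max\{0,t\}=(\sigma(t)-\alpha t)/(1-\alpha)$, the scratch unit lets us apply $\clip(t)=\min\{1,\max\{0,t\}\}$ to a register in two layers.

Let $h=\gamma/(2k+1)$ and $\nu\in\{0,\dots,2k\}$. A \emph{run} evaluates the gates in order on the input $u+\nu h(1,\dots,1)$. It starts with $z=0$ and stores the gate values $b_i$ as $z=\sum_i2b_i3^{-i}$. To read $b_i$, set $w\leftarrow z$ and repeat $i$ times the assignments $\beta\leftarrow\clip(3w-1)$ and $w\leftarrow3w-2\beta$. A NAND gate is computed in $\xi$ as $\clip(2-b_i-b_{i'})$, and an input gate as $\clip(1+(u_i+\nu h-l\gamma)/h)$. The result is then added to $z$ with its weight. A run has depth $O(S^2)$.

A run is correct unless some $u_i+\nu h$ lies in $(-h,0)+\gamma\ZZ$. For each $i$ this happens for at most one $\nu$. So at least $k+1$ of the $2k+1$ runs are correct, and by assumption they compute $g(u)$.

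For each binary digit of the output, set $v\leftarrow0$, perform all runs, and add to $v$ the value in $[0,1]$ that each run returns for this digit. Then $v\ge k+1$ if the digit of $g(u)$ is $1$, and $v\le k$ otherwise. So the digit equals $\clip(v-k)$, and we add it to $o$, initially zero, with its power of two. There are at most $S$ digits. \qed

\paragraph{Proof of Proposition \ref{prop:link}}
A radial homeomorphism in $u$ that fixes the ray through $e$ makes $\Sigma$ round and leaves $\Omega$ unchanged. The round sphere meets $\Omega$ once, and transversally. So $\Sigma$ and $\partial\Omega$ have linking number $\pm1$.

Suppose that a network separates them. Pad its layers to width $d$, make its hidden weight matrices invertible by a small change, and add $\delta t$ to each activation function $\sigma(t)$. For small changes the spheres are still separated. Now $f_{L-1}$ is a homeomorphism of $\RR^d$ that maps them to opposite sides of a hyperplane, where their linking number is $0$. This is impossible, as homeomorphisms preserve the linking number up to sign. \qed

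\paragraph{Proof of Proposition \ref{prop:relu}}
We first show that compact sets $X_j$ satisfying \eqref{eq:orbit} can be separated by a ReLU network of width $d$. Let $|x_1|\le R$ on these sets. By Lemma~\ref{lem:orbit}, their images under $E(x)=\phi_{\Lambda(x_1+R)}(x')$ are disjoint. It suffices to approximate $E$ uniformly at width $d$. Indeed, ReLU networks of width $n+1$ approximate every continuous real function on a compact subset of $\RR^n$ \citep{Hanin}, and we can finish with the output layer of Proposition~\ref{prop:read}(a).

Take a ball in $\RR^n$ that contains the unit neighborhood of all trajectories involved. One hidden ReLU layer is a universal approximator \citep{Leshno}, so on this ball $\Lambda\nabla\Psi$ is arbitrarily close to a field $V=\sum_{i=1}^Jv_i(\max\{0,\ell_i\}-1)$ with affine functions $\ell_i\le1$. Constants are included through $\ell_i=0$. For a level $s$, a step size $h$ and $\theta=h/J$, consider the two assignments
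\[
 x_1\leftarrow\min\{x_1,s-\theta\ell_i(x')\},\qquad x\leftarrow x-\max\{0,x_1-s+\theta\}\,(1,hv_i/\theta).
\]
Each is a projection onto a half-space along a fixed direction, and hence one ReLU layer in suitable affine coordinates. Together they fix the points with $x_1\le s-\theta$. They move the points with $s-\theta\le x_1\le s$ to the level $s-\theta$ and change $x'$ by at most $h|v_i|$. If $x_1=s$, the change is exactly $hv_i(\max\{0,\ell_i(x')\}-1)$.

Start at $s=R$ and cycle through $i=1,\dots,J$, lowering $s$ by $\theta$ each time, until $s\le-R$. A point rests until the level reaches it. After a displacement of size $O(h)$ it then undergoes $(x_1+R)/h+O(1)$ split Euler steps for $V$. As $h\to0$, the result converges uniformly to the flow of $V$ at time $x_1+R$. By Gronwall's inequality this is as close to $E(x)$ as we wish.

The upper bounds in Theorems~\ref{thm:rate} and~\ref{thm:inf} were proved by verifying \eqref{eq:orbit}, so they carry over. For the Euclidean claim, put $\kappa=\eps/100$ and rescale so that $r=\kappa\sqrt n$. Take $K_j$ as in \eqref{eq:K} for the radius $(1+\eps)r$. Translate as in Proposition~\ref{prop:typ}, keep only the $\kappa^2$-typical points, and let $X_j=B(K_j,r)$.

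Let $a\in K_j$ and $x\in B(a,r)$. The solution in Lemma~\ref{lem:proj} with $\lambda=0$ and $u(0)=x'$ moves along the orbit of $x'$, for a total flow time of at most $\frac1n\int_0^\infty|\Psi(u)|\,dt\le8\kappa$. Its limit is a zero $\bar u$ of $\Psi$ with $|(x_1,\bar u)-a|\le(1+\eps)r$. Since $\nabla\Psi(x')\neq0$, the function $\Psi$ is strictly increasing along this orbit and has no other zero on it.

Now let $z\in X_k$ with $k\ne j$ and $z'=\phi_t(x')$. The same argument for $z$ leads to the same $\bar u$, so $|t|\le16\kappa$. If $z_1=x_1$, then $(x_1,\bar u)$ is within $(1+\eps)r$ of both $K_j$ and $K_k$, which contradicts \eqref{eq:K}. Hence \eqref{eq:orbit} holds. \qed

\end{document}
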